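\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eate}{\hat{\tau}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Nt}{\widetilde{N}}

\title{The Conflict Graph Design Revisited:\\ A Short Martingale Proof of the Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conflict Graph Design of Kandiros, Pipis, Daskalakis and Harshaw estimates a causal effect in a network experiment with variance $O(\lambda(\cH)/n)$, where $\lambda(\cH)$ is the largest eigenvalue of the conflict graph.
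The known proof computes the covariance of every pair of units and then bounds the resulting matrix piece by piece.
We give a half-page proof which computes no covariances.
A telescoping identity writes the estimation error as a sum of $n$ orthogonal terms, and the triangle inequality bounds each term.
The design, estimator and assumptions are unchanged, and the constant improves from $12.5$ to $7\sqrt{\ee}<11.55$.
As a by-product, the same identity relaxes the maximum degree condition in the central limit theorem from $o(n^{1/9})$ to $o(n^{2/3})$.
\end{abstract}

\section{Introduction}

In a network experiment, the treatment given to one unit may change the outcomes of its neighbors.
Arranging to observe a potential outcome of one unit can then make it impossible to observe a potential outcome of another.
\citet{KPDH} record these incompatibilities in a \emph{conflict graph} $\cH$, and use it to construct a design and an unbiased estimator for any contrastive causal effect.
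Their main theorem bounds the variance by the largest eigenvalue $\lambda(\cH)$, with no dependence on the maximum degree.

Their proof works with pairs of units.
It finds the joint exposure probabilities, estimates each covariance according to the distance between the two units in $\cH$, and splits a $2n$-by-$2n$ covariance matrix into three block matrices whose norms are bounded separately.
This leads to the question studied here:
\begin{center}
\textit{Can the variance bound be proved without analyzing pairs of units?}
\end{center}
It can, by using the ordering that is already part of the design.
The design draws one independent variable for each unit, and a unit's contribution to the estimator depends only on its own draw and on earlier ones.
We reveal the draws in that order.
The $j$th draw settles the contribution of unit $j$ and rescales the expected contributions of its later neighbors.
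These $n$ updates are orthogonal, so their variances add.

\begin{mainresult}[Informal]
For every network, contrastive effect and importance ordering, the estimator is unbiased under the Conflict Graph Design, and
\[
\Var(\eate)\le \frac{7\sqrt{\ee}\,\lambda(\cH)}{n}\cdot\frac1n\sum_{i=1}^n\bigl(y_i(e_1)^2+y_i(e_0)^2\bigr),
\]
where $y_i(e_1)$ and $y_i(e_0)$ are the potential outcomes being contrasted.
\end{mainresult}

This is Theorem~4.1 of \citet{KPDH}, with a slightly smaller constant.
The theorem is theirs, and our contribution is the proof in Section~\ref{sec:finite}.
Sections~\ref{sec:framework} and~\ref{sec:design} recall their construction and prove what we need about it, so that no result of their paper is assumed.

\subsection{Application of Main Result}

\paragraph{Global and Direct Effects:}
For the global average treatment effect, $\cH$ joins the units at distance at most two in the network $G$.
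For the direct effect, $\cH$ is $G$ with a loop at each vertex.
When the outcomes have bounded second moments, we recover the respective rates $O(\lambda(G^2)/n)$ and $O((\lambda(G)+1)/n)$ of \citet{KPDH}.

\paragraph{Marginal Effects:}
\citet[Appendix~A.2]{KPDH} carry out a second covariance calculation to handle effects which average over random exposures.
Our proof covers these effects without further calculation.

\paragraph{Asymptotic Normality:}
The orthogonal terms in our proof are martingale differences.
In Section~\ref{sec:inference}, we use this to obtain a central limit theorem whenever the maximum degree of $\cH$ is $o(n^{2/3})$.
The proof of the variance bound does not depend on that section or on the appendix.

\subsection{Related Work}

The setting is the exposure mapping framework of \citet{AS}.
The closest work is \citet{KPDH}, to whom the conflict graph, the design, the estimator and the idea of controlling the variance by an operator norm are all due.
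\citet{KHS} prove minimax lower bounds, and sharpen the upper bound by deleting vertices or assuming higher moments.
Their variance analysis (Appendix~C.1) again proceeds through the covariance matrix.
\citet{KA} develop a minimax theory for bounded outcomes and general exposure mappings, but do not study the spectral bound.
We know of no earlier proof of this bound which avoids the pairwise covariances.

Revealing independent variables one at a time is a classical device.
It underlies the vertex exposure martingale of \citet{SS} and the usual proof of the inequality of \citet{ES}; see \citet[Section~3.1]{BLM}.
Under interference, \citet{LE} use it to state a central limit theorem for Bernoulli designs, while their consistency theorem bounds the variance through a maximum overlap degree.
Our observation is that, for the Conflict Graph Design, the increments along the importance ordering are explicit and yield the spectral bound directly.

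\section{Design-Based Inference Framework}\label{sec:framework}

\subsection{Potential Outcomes and Interference}

The units $[n]=\{1,\dots,n\}$ are the vertices of a known undirected network $G$.
Let $\Nt(i)$ consist of $i$ and its neighbors in $G$.
Unit $i$ has a fixed potential outcome function $y_i:\{0,1\}^n\to\mathbb{R}$.
The experimenter draws a random intervention $Z\in\{0,1\}^n$ and observes $Y_i=y_i(Z)$.
All probabilities refer to the experimenter's randomization.

\begin{assumption}[Arbitrary Neighborhood Interference]\label{as:ani}
If $z$ and $z'$ agree on $\Nt(i)$, then $y_i(z)=y_i(z')$.
\end{assumption}

\subsection{Causal Estimands}

A contrastive effect is specified by choosing, for each unit $i$, two interventions $z_{i,(1)}$ and $z_{i,(0)}$ which differ somewhere on $\Nt(i)$.
With the shorthand $y_i(e_k)=y_i(z_{i,(k)})$, the individual and aggregated effects are
\[
\tau_i=y_i(e_1)-y_i(e_0)\qquad\text{and}\qquad \tau=\frac1n\sum_{i=1}^n\tau_i .
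\]
Asymptotic statements refer to an arbitrary sequence of such experiments, indexed by $n$.

\section{The Conflict Graph Design and Effect Estimator}\label{sec:design}

The material in this section is from \citet[Section~3]{KPDH}.

\subsection{Conflict Graph and Importance Orderings}

\begin{definition}[Conflicting Units]
Units $i$ and $j$ \emph{conflict} if, for some $k,\ell\in\{0,1\}$, the interventions $z_{i,(k)}$ and $z_{j,(\ell)}$ disagree somewhere on $\Nt(i)\cap\Nt(j)$.
\end{definition}

The conflict graph $\cH$ joins conflicting units, and so has a loop at every vertex.
Let $A$ be its adjacency matrix, with ones on the diagonal, and let $\lambda=\lambda(\cH)\ge1$ be the largest eigenvalue of $A$.
Since $A$ is symmetric with nonnegative entries, $\lambda$ is also its operator norm.

Given an ordering of the units, we relabel them so that it reads $1,\dots,n$.
We write $j\to i$, and call $j$ a \emph{parent} of $i$, if $j<i$ and the two units conflict.

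\begin{definition}[Importance Ordering]
An ordering is an \emph{importance ordering} if every unit has at most $\lambda-1$ parents.
\end{definition}

Such orderings exist, by the argument of \citet{Wilf}.
For every nonempty $S\subseteq[n]$ we have $\mathbf{1}_S^\top A\mathbf{1}_S\le\lambda|S|$, so some unit of $S$ conflicts with at most $\lambda-1$ other units of $S$.
Starting from $S=[n]$, place that unit last among $S$, remove it, and repeat.
In what follows, the importance ordering is arbitrary.

\subsection{Conflict Graph Design}

Set $p=1/(2\lambda)$. The design has two steps.
\begin{enumerate}
\item Draw independent variables $U_1,\dots,U_n$, each equal to $e_1$, $e_0$ or $*$ with probabilities $p/2$, $p/2$ and $1-p$.
Define the \emph{desired exposure events}
\[
E_{(i,k)}=\{U_i=e_k,\text{ and }U_j=*\text{ for every }j\to i\}.
\]
\item Start from $Z=0$. For each event $E_{(i,k)}$ that occurs, overwrite the coordinates of $Z$ in $\Nt(i)$ with those of $z_{i,(k)}$.
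\end{enumerate}

\subsection{Effect Estimator}

The \emph{modified Horvitz--Thompson estimator} is
\[
\eate=\frac1n\sum_{i=1}^nY_i\left(\frac{\ind{E_{(i,1)}}}{\Pr(E_{(i,1)})}-\frac{\ind{E_{(i,0)}}}{\Pr(E_{(i,0)})}\right).
\]

\begin{lemma}\label{lem:exposure}
Under Assumption~\ref{as:ani}, $Y_i=y_i(e_k)$ whenever $E_{(i,k)}$ occurs.
\end{lemma}

\begin{proof}
Two distinct conflicting units cannot both write to $Z$, because the later one writes only if the earlier one drew $*$.
Thus any other unit that writes does not conflict with $i$, and whatever it writes in $\Nt(i)$ agrees with $z_{i,(k)}$.
The final $Z$ therefore agrees with $z_{i,(k)}$ on $\Nt(i)$.
\end{proof}

\section{Analysis of Point Estimation}

\subsection{Finite Sample Analysis}\label{sec:finite}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:ani} hold, and run the Conflict Graph Design with any importance ordering.
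Then $\E[\eate]=\tau$ and
\[
\Var(\eate)\le\frac{7\sqrt{\ee}\,\lambda(\cH)}{n}\left(\frac1n\sum_{i=1}^ny_i(e_1)^2+\frac1n\sum_{i=1}^ny_i(e_0)^2\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exposure} and independence of the draws, $n\eate=\sum_i\xi_i\prod_{j\to i}\eta_j$, where
\[
\xi_i=\frac{y_i(e_1)\ind{U_i=e_1}-y_i(e_0)\ind{U_i=e_0}}{p/2}
\qquad\text{and}\qquad
\eta_i=\frac{\ind{U_i=*}}{1-p}.
\]
Put $s_i=\bigl(y_i(e_1)^2+y_i(e_0)^2\bigr)^{1/2}$. From the definitions,
\begin{equation}\label{eq:moments}
\E[\xi_i]=\tau_i,\qquad \E[\xi_i^2]=4\lambda s_i^2,\qquad \tau_i^2\le2s_i^2,\qquad
\E[\eta_i]=1,\qquad \Var(\eta_i)=p\E[\eta_i^2].
\end{equation}
A product of $m\le\lambda-1$ distinct $\eta$'s has second moment
\begin{equation}\label{eq:product}
(1-p)^{-m}=\Bigl(1+\frac1{2\lambda-1}\Bigr)^m\le\sqrt{\ee}.
\end{equation}

Let $W_{ij}$ be the product of $\eta_\ell$ over the parents $\ell$ of $i$ with $\ell<j$.
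Telescoping gives $W_{ii}-1=\sum_{j\to i}(\eta_j-1)W_{ij}$.
Substitute this into $\xi_iW_{ii}-\tau_i=(\xi_i-\tau_i)W_{ii}+\tau_i(W_{ii}-1)$ and sum over $i$:
\begin{equation}\label{eq:decomp}
n(\eate-\tau)=\sum_{j=1}^nD_j,
\qquad
D_j=(\xi_j-\tau_j)W_{jj}+\sum_{i:\,j\to i}\tau_i(\eta_j-1)W_{ij}.
\end{equation}
Every term of $D_j$ is a mean-zero function of $U_j$ times a function of $U_1,\dots,U_{j-1}$.
Hence the $D_j$ have mean zero and are orthogonal, so $\E[\eate]=\tau$ and $n^2\Var(\eate)=\sum_j\E[D_j^2]$.

Each unit has at most $\lambda-1$ parents.
So by \eqref{eq:moments} and \eqref{eq:product}, the first term of $D_j$ has second moment at most $4\sqrt{\ee}\,\lambda s_j^2$, and the term indexed by $i$ has second moment $\tau_i^2\,p\E[(\eta_jW_{ij})^2]\le\sqrt{\ee}\,s_i^2/\lambda$.
The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:increment}
\E[D_j^2]\le\frac{\sqrt{\ee}}{\lambda}\,(2\lambda s_j+t_j)^2,
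\qquad\text{where}\quad t_j=\sum_{i:\,j\to i}s_i .
\end{equation}
Finally, $0\le t\le As$ entrywise, and $2s^\top t\le s^\top As$ because $s^\top t$ counts each non-loop edge once. Therefore
\[
n^2\Var(\eate)\le\frac{\sqrt{\ee}}{\lambda}\Bigl(4\lambda^2\|s\|_2^2+2\lambda\,s^\top As+\|As\|_2^2\Bigr)\le7\sqrt{\ee}\,\lambda\|s\|_2^2 .\qedhere
\]
\end{proof}

The proof also covers two variants considered by \citet{KPDH}.

\paragraph{Other Sampling Parameters:}
The design may be run with $p=1/(r\lambda)$ for any $r\ge1$.
Then $\E[\xi_i^2]=2r\lambda s_i^2$, the bound in \eqref{eq:product} becomes $\ee^{1/r}$, and the bound in \eqref{eq:increment} becomes $2\ee^{1/r}(r\lambda s_j+t_j)^2/(r\lambda)$.
(If $p=1$, no unit has a parent and the $\eta$'s never appear.)
The resulting constant is $2\ee^{1/r}(r+1+1/r)$.
It is convex in $r$ and less than $11.9$ at both ends of $[1.8,2.8]$, the interval on which they obtain $12.5$.

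\paragraph{Marginal Effects:}
Here the contrasting interventions $z_{i,(k)}$ are drawn from specified distributions, independently of one another and of the $U$'s.
Two units conflict if they do so for some possible values of these interventions, so Lemma~\ref{lem:exposure} holds for every realization.
Replace $\tau_i$ and $s_i^2$ by their expectations, and treat the two interventions of unit $j$ as part of its draw $U_j$.
Then \eqref{eq:moments} remains true, by Jensen's inequality in the case of $\tau_i^2\le2s_i^2$, and the rest of the proof is unchanged.
This gives their Theorem~A.3 with the explicit constant $7\sqrt{\ee}$.

\subsection{Asymptotic Analysis}

Since the estimator is unbiased, Theorem~\ref{thm:main} bounds its mean squared error.

\begin{corollary}
Let Assumption~\ref{as:ani} hold, and let $\frac1n\sum_iy_i(e_k)^2=O(1)$ for $k\in\{0,1\}$.
Then $\E[(\eate-\tau)^2]=O(\lambda(\cH)/n)$.
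In particular, $\eate$ is consistent when $\lambda(\cH)=o(n)$.
\end{corollary}

\subsection{Comparison to the Covariance Analysis}

Both proofs use Lemma~\ref{lem:exposure}, a bound such as \eqref{eq:product}, and the operator norm of $A$.
The proof of \citet{KPDH} also uses:
\begin{itemize}
\item joint probabilities and exact covariances of the desired exposure events (their Lemmas~3.3 and~D.1);
\item a case analysis on the distance between two units, with a calculus argument which linearizes the covariance in the number of common parents (their Lemma~4.2);
\item a splitting of the covariance matrix into three block matrices, and two lemmas on the norms of such matrices (their Lemmas~D.2 and~D.3);
\item a count of paths of length two, combined with Perron--Frobenius monotonicity.
\end{itemize}
The identity \eqref{eq:decomp} and the triangle inequality replace these four steps.
Some of the saving is bookkeeping which would shorten their argument too, such as merging the two exposures into one variable $\xi_i$.
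The structural change is that dependence is charged to the draw that causes it.
A unit $j$ with many children correlates every pair of them, and the covariance of one such pair is exponential in its number of common parents.
In \eqref{eq:increment}, the effect of $U_j$ on all of its children is accounted for by the single sum $t_j$, so nothing has to be linearized or reassembled.

\section{Inferential Methods}\label{sec:inference}

Wald-type intervals require a central limit theorem.
Let $d$ be the maximum degree of $\cH$, counting the loop once.
\citet[Theorem~5.5]{KPDH} prove asymptotic normality by Stein's method when $d=o(n^{1/9})$, and they attribute part of this restriction to the method.
Under their assumptions on the outcomes, the decomposition \eqref{eq:decomp} allows much larger degrees.

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{as:ani} hold, let $\frac1n\sum_iy_i(e_k)^4=O(1)$ for $k\in\{0,1\}$, and let $\Var(\eate)=\Omega(\lambda/n)$.
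If $d^2=o(n\lambda)$, then $(\eate-\tau)/\sqrt{\Var(\eate)}$ converges in distribution to $\mathcal{N}(0,1)$.
\end{theorem}

Some column of $A$ has Euclidean norm $\sqrt d$ and every row sums to at most $d$, so $\sqrt d\le\lambda\le d$.
The degree condition therefore holds whenever $d=o(n^{2/3})$.
If $d=O(\lambda)$, it is equivalent to the consistency condition $\lambda=o(n)$.
The proof is in Appendix~\ref{app:clt}.

\section{Conclusion}

Along the importance ordering, the error of the modified Horvitz--Thompson estimator telescopes into one orthogonal term per unit.
The $\lambda(\cH)/n$ bound then follows from the triangle inequality and the expansion of one square.
We do not claim that the constant $7\sqrt{\ee}$ is sharp.
It would be interesting to know whether the same decomposition yields exponential tail bounds strong enough for finite sample confidence intervals.

\appendix

\section{Central Limit Theorem (Theorem~\ref{thm:clt})}\label{app:clt}

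We write $\lesssim$ for an inequality up to an absolute constant, and we use two published results.
\begin{itemize}
\item \citep{HB,Haeusler}
Let $D_1,\dots,D_n$ be martingale differences for a filtration $(\mathcal{F}_j)$, with finite fourth moments.
Put $V=\sum_j\E[D_j^2\mid\mathcal{F}_{j-1}]$ and suppose that $\sigma^2=\E[V]>0$.
With $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:hb}
\sup_x\Bigl|\Pr\Bigl(\sum_jD_j\le\sigma x\Bigr)-\Phi(x)\Bigr|
\lesssim\left(\frac{\sum_j\E[D_j^4]+\Var(V)}{\sigma^4}\right)^{1/5}.
\end{equation}
\item (Efron--Stein; \citealp[Theorem~3.1]{BLM})
Let $V$ be a square-integrable function of independent variables, and let $V^{(\ell)}$ be its value when the $\ell$th variable is replaced by an independent copy.
Then $\Var(V)\le\frac12\sum_\ell\E[(V-V^{(\ell)})^2]$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We apply \eqref{eq:hb} to the $D_j$ of \eqref{eq:decomp}, with $\mathcal{F}_j$ generated by $U_1,\dots,U_j$.
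By \eqref{eq:product}, every $W_{ij}$ takes values in $[0,\sqrt{\ee}]$.
Define $L_{ji}=\ind{j\to i}$, $B=I+L/\lambda$ and $g=Bs=s+t/\lambda$.
Since $0\le L\le A$ entrywise, $\|L\|_{\mathrm{op}}\le\lambda$ and $\|B\|_{\mathrm{op}}\le2$.

If a nonnegative matrix $M$ has row sums at most $\rho$, then Cauchy--Schwarz gives $(Mx)_j^2\le\rho\sum_iM_{ji}x_i^2$, and so $\|Mx\|_4^2\le\rho\|M\|_{\mathrm{op}}\|x\|_4^2$.
The row sums of $B$ are at most $2d/\lambda$.
Those of $B^\top$ are at most $2$, by the importance ordering.
Hence
\begin{equation}\label{eq:l4}
\|B^\top g\|_4^2\lesssim\|g\|_4^2\lesssim(d/\lambda)\,\|s\|_4^2 .
\end{equation}

\emph{Fourth moments.}
We have $\E[(\xi_j-\tau_j)^4]\lesssim\lambda^3s_j^4$.
Since $|\eta_j-1|\le1$, we also have $\E[(\eta_j-1)^4]\le\Var(\eta_j)\le1/\lambda$.
Thus $\E[D_j^4]\lesssim\lambda^3s_j^4+t_j^4/\lambda\le\lambda^3g_j^4$, and \eqref{eq:l4} gives $\sum_j\E[D_j^4]\lesssim\lambda d^2\|s\|_4^4$.

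\emph{Conditional variance.}
Write $D_j=\sum_i\zeta_{ij}W_{ij}$, where $\zeta_{jj}=\xi_j-\tau_j$, $\zeta_{ij}=\tau_i(\eta_j-1)$ if $j\to i$, and $\zeta_{ij}=0$ otherwise.
By \eqref{eq:moments}, $\E[\zeta_{ij}^2]\le4\lambda(B_{ji}s_i)^2$.
Therefore
\[
V=\sum_{j,i,k}c_{jik}W_{ij}W_{kj},
\qquad\text{where}\quad
c_{jik}=\E[\zeta_{ij}\zeta_{kj}]
\quad\text{and}\quad
|c_{jik}|\le4\lambda\,B_{ji}s_i\,B_{jk}s_k .
\]
Resampling $U_\ell$ changes $V$ only if it changes $\eta_\ell$, which has probability at most $2p=1/\lambda$.
In that case, only the products $W_{ij}W_{kj}$ with $\ell\to i$ or $\ell\to k$ can change, each by at most $\ee$.
By symmetry in $i$ and $k$,
\[
|V-V^{(\ell)}|\lesssim\lambda\sum_{i:\,\ell\to i}s_i\sum_{j,k}B_{ji}B_{jk}s_k=\lambda\,(Lh)_\ell,
\qquad\text{where}\quad h_i=s_i(B^\top g)_i .
\]
The Efron--Stein inequality, Cauchy--Schwarz and \eqref{eq:l4} now give
\[
\Var(V)\lesssim\lambda\|Lh\|_2^2\le\lambda^3\|s\|_4^2\,\|B^\top g\|_4^2\lesssim\lambda^2d\,\|s\|_4^4\le\lambda d^2\|s\|_4^4 .
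\]

By assumption, $\|s\|_4^4=O(n)$ and $\sigma^2=n^2\Var(\eate)=\Omega(n\lambda)$.
The right side of \eqref{eq:hb} is therefore $O\bigl((d^2/(n\lambda))^{1/5}\bigr)$, which tends to zero.
\end{proof}

\end{document}
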